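\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{M-CITE: Uniformly Instance-Optimal Mode Certification in LLM Self-Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Self-consistency samples a language model repeatedly in order to find its most probable answer. The CITE test of Ota et al.\ certifies, at error level $\eps$, that a prespecified answer $r$ is the unique mode over an unknown countable set of labels. Their upper and lower bounds on its stopping time do not match when the target probability $p_r$ is small. We prove that a tuning-free variant is optimal with leading constant one, uniformly over all distributions. For every $\eps$ and every distribution with modal gap $\delta>0$, its expected stopping time is at most
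\[
1+C\,\frac{\log\log(e^ep_r/(\eps\delta))}{\log(1/\eps)}
\]
times that of any valid procedure, including one designed for that distribution. The constant $C$ is universal, and the order of the remainder cannot be improved. The same inequality holds for confidence-weighted voting with arbitrary weights in $[0,1]$. We also determine the optimal stopping time of each unweighted instance and the exact minimax order, which lies strictly between the earlier bounds.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
Voting over sampled answers improves the reasoning of large language models (LLMs) \cite{wang}, and adaptive stopping reduces its cost \cite{aggarwal,mmc}. Ota, Iwase, Ichihara, Komiyama and Imaizumi \cite{cite} treat the decision to stop as a sequential test that a fixed answer $r$ is the unique mode. Write $p_r$ for the probability of $r$, $\delta$ for its lead over the runner-up, and $L=\log(1/\eps)$. With a betting grid tuned to $\delta$, their test CITE satisfies
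\begin{equation}\label{eq:old}
\EE[\tau]=O\Bigl(\frac{L+\log(1/\delta)}{\delta^2}+\frac{L+\log(1/p_r)}{p_r}\Bigr).
\end{equation}
Their minimax lower bound has order $p_rL/\delta^2$, and they leave the gap open.

Sharper results are available when the distribution is held fixed and $\eps\to0$. On a known finite label set, pairwise tests identify the mode with the optimal coefficient of $L$ \cite{jain,huang}, and there is a general theory of this limit \cite{agrawal,degenne}. The limit depends only on the hardest competitor. It therefore misses the cost of ruling out many comparable competitors, which can dominate when the answers are diffuse.

This leads to our question: \textit{can one stopping rule be essentially as fast, on every response distribution, as the best valid rule designed for that distribution?}

\subsection{Our Study}
We answer it with M-CITE, which monitors the minimum of pairwise mixture e-processes over all competitors. The rule is a simplification of CITE. The main new tool is a converse showing that no valid test can extract much more evidence than the weakest pairwise comparison provides, however many competitors there are.

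We prove the following.
\begin{itemize}
\item \textbf{Uniform instance optimality}: M-CITE matches the best procedure for each distribution with leading constant one (Theorem~\ref{thm:main}). The nonasymptotic remainder depends only on $\eps$ and $\delta/p_r$, and its order is optimal (Theorem~\ref{thm:adapt}).
\item \textbf{Explicit optimal stopping time}: two scalar inequalities determine the optimal time, with a relative error that vanishes uniformly over all distributions as $\eps\to0$ (Theorem~\ref{thm:formula}).
\item \textbf{Exact minimax rate}: we close the gap in \cite{cite} by improving both bounds, and we find the sharp constant for small relative gaps (Theorem~\ref{thm:minimax}).
\item \textbf{Weighted voting}: uniform instance optimality persists for arbitrary unknown laws of bounded confidence weights (Theorem~\ref{thm:weighted}).
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

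\subsection{Setup and Observation}
The label set $\cA$ is countable, has at least two elements, and contains a target $r$ chosen before sampling.

\begin{assumption}[Sampling model]
The answers $X_1,X_2,\dots$ are i.i.d.\ with law $P=(p_a)_{a\in\cA}$.
\end{assumption}

Let $N_n(a)$ count the occurrences of $a$ among the first $n$ answers, and let $R_n=\max_{a\ne r}N_n(a)$. Put $p_{(2)}=\max_{a\ne r}p_a$ and $\delta=p_r-p_{(2)}$. Throughout, $L=\log(1/\eps)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

\subsection{Statistical Testing}
We test $H_{0,r}=\{P:\delta\le0\}$ against $H_{1,r}=\{P:\delta>0\}$.

\begin{definition}[Procedures and oracle time]
A level-$\eps$ procedure is a stopping time $\tau'\ge1$ of the observations such that $\PP_Q(\tau'<\infty)\le\eps$ for all $Q\in H_{0,r}$. Stopping certifies $r$. The oracle time of $P\in H_{1,r}$ is
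\[
T^\star(P,\eps)=\inf\{\EE_P[\tau']:\tau'\text{ is a level-}\eps\text{ procedure}\}.
\]
\end{definition}

The procedures in this infimum may depend on $\cA$ and on all of $P$. They need not stop under any other alternative.

\section{M-CITE: Certification by a Minimum of Mixtures}\label{sec:method}

\subsection{Component (i): Pairwise Mixture}
We keep the pairwise bets of \cite{cite} and replace the finite grid by a prior of Robbins--Siegmund type \cite{rs,oj}:
\[
E_n^a=\int_0^1(1+\lambda)^{N_n(r)}(1-\lambda)^{N_n(a)}\,\pi(d\lambda),
\qquad \pi(d\lambda)=\frac{d\lambda}{\lambda\log^2(e/\lambda)}.
\]
Under $\lambda=e^{-u}$ the prior becomes $(1+u)^{-2}du$ on $(0,\infty)$, so it has mass one.

\subsection{Component (ii): Minimum over All Competitors}
An unseen label is a competitor with count zero. We therefore set
\[
E_n=\min_{a\ne r}E_n^a=\int_0^1(1+\lambda)^{N_n(r)}(1-\lambda)^{R_n}\,\pi(d\lambda).
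\]
Computing $E_n$ requires no knowledge of $\cA$. The lower confidence bound and the unseen-category bound of CITE are not needed.

\subsection{Stopping Rule}
\begin{definition}[M-CITE]
The rule certifies $r$ at time $\tau_\eps=\inf\{n\ge1:E_n\ge1/\eps\}$.
\end{definition}

\section{Theoretical Guarantees}\label{sec:theory}

We give the error guarantee first, then the bounds on the stopping time, and then the lower bounds. All proofs are in the appendices.

\subsection{Main Theorems}

\begin{theorem}[Type-I error control]\label{thm:type1}
For every $\eps\in(0,1)$, $\tau_\eps$ is a level-$\eps$ procedure.
\end{theorem}

\begin{theorem}[Uniform instance optimality]\label{thm:main}
For every $\cA$, every $P\in H_{1,r}$ and every $\eps\in(0,1)$,
\begin{equation}\label{eq:main}
\EE_P[\tau_\eps]\le\Bigl(1+C\,\frac{\Gamma}{L}\Bigr)T^\star(P,\eps),
\qquad \Gamma=\log\log\frac{e^ep_r}{\eps\delta}.
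\end{equation}
\end{theorem}

Thus $\EE_P[\tau_\eps]/T^\star(P,\eps)\to1$ along every sequence of problems with $\log\log(e^ep_r/\delta)=o(L)$. The target probability may tend to zero, and the number of near-tied competitors may grow, at any speed.

The proof compares every procedure with the log-wealth $G$ of the best bet in hindsight against the empirically hardest competitor. After Poissonization the labels are independent. We show that a valid test rarely rejects even \emph{conditionally} on a given competitor being close to the target. Independence then lets us combine the competitors at a cost that does not involve their number. It follows that a valid test has rarely stopped by a time at which $G\le L-22\log L$ (Proposition~\ref{prop:converse}). A thinning argument shows that, once $G$ is above this level, a further fraction $O(\Gamma/L)$ of the time suffices for M-CITE to stop.

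To evaluate $T^\star$, define
\[
d(y,x)=y\log\frac yx-y+x,\qquad
\rho(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}\quad(x>y),
\]
with $\rho(x,y)=0$ for $x\le y$, $d(0,x)=x$, and $d(y,0)=\infty$ for $y>0$. Call $(t,y)$ \emph{feasible} if $p_{(2)}<y<p_r$ and
\begin{equation}\label{eq:feasible}
t\,\rho(p_r,y)\ge L,\qquad \sum_{a\ne r}e^{-t\,d(y,p_a)}\le1.
\end{equation}
Let $t^\star(P,\eps)$ be the infimum of $t$ over feasible pairs. Informally, the second inequality keeps all competing frequencies below $y$, and the first separates the target from frequency $y$.

\begin{theorem}[Value of the oracle time]\label{thm:formula}
For all $P\in H_{1,r}$ and $\eps\le1/2$, we have $T^\star(P,\eps)\asymp t^\star(P,\eps)$ and
\[
\Bigl|\frac{T^\star(P,\eps)}{t^\star(P,\eps)}-1\Bigr|\le C\sqrt{\frac{\log(e+L)}{L}}.
\]
\end{theorem}

For fixed $P$ and $\eps\to0$, this gives the classical value $L/\rho(p_r,p_{(2)})$ to first order.

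\begin{corollary}[Explicit stopping-time bound]\label{cor:rate}
For all $P\in H_{1,r}$ and $\eps\le1/2$,
\begin{equation}\label{eq:rate}
\EE_P[\tau_\eps]\le C\left\{\frac{p_r}{\delta^2}\Bigl(L+\log\log\frac{e^ep_r}{\delta}\Bigr)+\frac{\log(1/p_r)}{\delta\log(p_r/p_{(2)})}\right\},
\end{equation}
where the last term is zero if $p_{(2)}=0$.
\end{corollary}

Since $\log(p_r/p_{(2)})\ge\delta/p_r$, the right side is $O(p_r(L+\log(1/\delta))/\delta^2)$. This improves \eqref{eq:old} by at least a factor of order $1/p_r$, without tuning to $\delta$.

Next let $\cP(p,\delta)=\{P:p_r=p,\ p_{(2)}\le p-\delta\}$, as in \cite{cite}. Let $T_{\rm mm}$ be the infimum of $\sup_{P\in\cP(p,\delta)}\EE_P[\tau']$ over level-$\eps$ procedures.

\begin{theorem}[Minimax stopping time]\label{thm:minimax}
Let $0<\delta<p\le1/2$ and $\eps\le1/2$, and suppose that there are more than $(1-p)/(p-\delta)$ non-target labels. Then
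\[
T_{\rm mm}\asymp\frac{p\,L}{\delta^2}+\frac{\log(1/p)}{\delta\log\bigl(p/(p-\delta)\bigr)}.
\]
If $\eps\to0$ and $\delta/p\to0$, with $p$ varying arbitrarily, then
\[
T_{\rm mm}=(1+o(1))\,\frac p{\delta^2}\Bigl(2\sqrt L+\sqrt{2\log(1/p)}\Bigr)^2.
\]
\end{theorem}

For $\delta\le p/2$, the lower bound of \cite{cite} is therefore too small by a factor of order $1+\log(1/p)/L$. By \eqref{eq:main}, M-CITE attains the minimax order when $\Gamma=O(L)$ and the sharp constant when $\Gamma=o(L)$. Our last result in this section shows that no procedure can avoid the remainder in \eqref{eq:main}.

\begin{theorem}[Optimality of the remainder]\label{thm:adapt}
Let $\eps\le1/2$ and $0<\gamma\le1/4$, and suppose that $\Gamma_\gamma=\log\log(e^e/(\eps\gamma))$ exceeds a sufficiently large universal constant. For every level-$\eps$ procedure $\tau'$ there is a two-label distribution $P$ with $\delta/p_r\ge\gamma$ and
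\[
\EE_P[\tau']\ge\bigl(1+c\,\Gamma_\gamma/L\bigr)\,T^\star(P,\eps).
\]
\end{theorem}

\section{Extension to Confidence-Weighted Voting}\label{sec:weighted}

\subsection{Setup and Weighted M-CITE}
Now let $(X_i,W_i)$ be i.i.d.\ with an arbitrary law $P$ on $\cA\times[0,1]$. Put
\[
\mu_a=\EE[W_1\ind\{X_1=a\}],\qquad \mu_\star=\max_{a\ne r}\mu_a,\qquad \Delta=\mu_r-\mu_\star.
\]
The null is $\{\Delta\le0\}$, and level-$\eps$ procedures and $T^\star$ are defined relative to it. With $Z_i^a=W_i(\ind\{X_i=r\}-\ind\{X_i=a\})$, set
\[
f_n^a(\lambda)=\sum_{i\le n}\log(1+\lambda Z_i^a),\qquad
E_n^a=\int e^{f_n^a}\,d\pi,\qquad E_n=\min_{a\ne r}E_n^a,
\]
and define $\tau_\eps$ as before. All unseen labels have the same value $E_n^a$, and it is at least that of any observed competitor. The rule again needs no knowledge of $\cA$.

\subsection{Theoretical Guarantee for Weighted M-CITE}

\begin{theorem}[Weighted case]\label{thm:weighted}
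For every $\eps\in(0,1)$, $\tau_\eps$ has level $\eps$, and for every $P$ with $\Delta>0$,
\begin{equation}\label{eq:wmain}
\EE_P[\tau_\eps]\le\Bigl(1+C\,\frac\Gamma L\Bigr)T^\star(P,\eps),
\qquad\Gamma=\log\log\frac{e^e\mu_r}{\eps\Delta}.
\end{equation}
For $\eps\le1/2$, \eqref{eq:rate} holds with $(\mu_r,\mu_\star,\Delta)$ in place of $(p_r,p_{(2)},\delta)$.
\end{theorem}

The oracle here knows the weight distribution of every label. By \eqref{eq:wmain}, the cost of adapting to all these distributions has no larger order than the worst-case cost of adapting to the bias of one coin.

\section{Conclusion}
A single intersection-union rule certifies a fixed answer essentially as fast as any valid procedure, on every distribution and with or without confidence weights. The extra samples that it spends on diffuse distributions are needed by every procedure.

\paragraph{Limitations and future work.}
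The target must be fixed in advance, and the certificate concerns the mode, which may be an incorrect answer. Our constants are large and not optimized, and we report no experiments. The formula of Theorem~\ref{thm:formula} is proved only for unweighted votes. The converse uses that each observation carries one label, so it does not cover the probability-vector feedback of \cite{huang}.

\appendix

\section{Related Works}

\paragraph{Certified self-consistency.}
The testing problem, the pairwise bets, the reduction to the runner-up and the weighted model are taken from \cite{cite}. That paper also obtains a sharp constant for a pairwise benchmark that knows the runner-up and the best bet. Majority and dominance certificates are studied in \cite{mmc,singh}, and Bayesian stopping in \cite{bayes}. Iterated-logarithm rates for a two-answer vote process appear in \cite{agbeyegbe}.

\paragraph{Mode identification.}
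Shah et al.\ \cite{shah} give a change-of-measure lower bound. Haddenhorst et al.\ \cite{haddenhorst} give an alphabet-free upper bound with gap dependence $\delta^{-2}\log\log(1/\delta)$. The closest optimality results are those of Jain et al.\ \cite{jain} and, for vector feedback, Huang et al.\ \cite{huang}. Both use only pairwise tests, have no prespecified target, and prove optimality for a fixed distribution on a known finite set as $\eps\to0$. For bandits, Simchowitz et al.\ \cite{simulator} showed that such limits can miss the cost at moderate confidence.

\paragraph{Power-one tests and techniques.}
General results for the small-error and small-gap limits are in \cite{agrawal,degenne}. The two iterated logarithms combined in $\Gamma$ go back to Farrell \cite{farrell} and Pollak \cite{pollak}, and Theorem~\ref{thm:adapt} is a version of their lower bounds in the form we need. The intersection-union principle is classical \cite{berger}. The maximized log-wealth is the dual form of a minimum divergence, due to Honda and Takemura \cite{honda}. The auxiliary uniform variable in Lemma~\ref{lem:competitor} is the device behind rejection sampling and the randomized Markov inequality \cite{manole}.

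\section{Proofs for Section~\ref{sec:method} and Conventions}

We treat both models together, in weighted notation. Weights lie in $\cW$, where $\cW=\{1\}$ for Sections~\ref{sec:problem}--\ref{sec:theory} and $\cW=[0,1]$ for Section~\ref{sec:weighted}. The null distributions constructed below arise by reweighting and by adding mass at weight $1$, so they stay in the model. Put
\[
S_n(a)=\sum_{i\le n}W_i\ind\{X_i=a\},\qquad G_n=\min_{a\ne r}\max_{0\le\lambda\le1}f_n^a(\lambda).
\]

\begin{proof}[Proof of Theorem~\ref{thm:type1} and of the level in Theorem~\ref{thm:weighted}]
The $\mu_a$ are summable, so under a null law some fixed $a\ne r$ has $\mu_a\ge\mu_r$. Then $E_n^a$ is a nonnegative supermartingale starting at $1$. By Ville's inequality \cite{ville}, it ever reaches $1/\eps$ with probability at most $\eps$. Finally, $E_n\le E_n^a$.
\end{proof}

The same argument shows that the \emph{fixed-bet rule} $\inf\{n:\min_{a\ne r}f_n^a(\lambda)\ge L\}$ has level $\eps$ for each $\lambda\in(0,1)$.

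\begin{lemma}[Cost of mixing]\label{lem:mix}
Let $f(\lambda)=\sum_{i\le n}\log(1+\lambda z_i)$ with $z_i\in[-1,1]$, and let $\ell,N\ge1$. If $f(\lambda_0)\ge\ell$ for some $\lambda_0\in[1/N,1]$, then
\[
\log\int e^f\,d\pi\ge\ell-1-\log\ell-2\log(2+\log N).
\]
If $\sum_iz_i^+\le N$, then $f(\lambda_0)\ge\ell$ already implies $\lambda_0\ge1/N$.
\end{lemma}

\begin{proof}
Since $f$ is concave and $f(0)=0$,
\begin{equation}\label{eq:concave}
f(\lambda)\ge e^{-1/\ell}\ell\ge\ell-1\qquad\text{for }\lambda\in[e^{-1/\ell}\lambda_0,\lambda_0].
\end{equation}
This interval has $\pi$-mass at least $\ell^{-1}(2+\log N)^{-2}$. The last claim follows from $f(\lambda)\le\lambda\sum_iz_i^+$.
\end{proof}

\subsection*{Poisson embedding}
For a finite nonzero measure $\nu$ on $\cA\times\cW$, let observations arrive as a Poisson process with intensity $dt\otimes\nu$. In order of arrival they are i.i.d.\ with law $\nu/|\nu|$ and independent of the arrival times, where $|\nu|$ is the total mass. Different labels form independent Poisson processes, with weight intensities $\nu_a$. Call $\nu$ \emph{null} if $\nu/|\nu|$ is a null law. From now on, a subscript $t$ refers to the observations that have arrived by the real time $t$.

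For a level-$\eps$ procedure $\tau'$, its \emph{embedded time} $\sigma'$ is the arrival time of observation number $\tau'$. The event $\{\sigma'\le t\}$ is determined by the process on $[0,t]$. It has probability at most $\eps$ under every null $\nu$, whatever the total mass. Under $\nu=P$, independence gives $\EE[\sigma']=\EE_P[\tau']$. We write $\sigma$ for the embedded time of $\tau_\eps$.

We use two standard facts about the laws $\PP_\nu$ on a time interval of length one. If $\varphi$ is bounded away from $0$ and $\infty$, and $\xi$ is a finite measure, then
\begin{equation}\label{eq:poisson}
\frac{d\PP_{\varphi\nu}}{d\PP_\nu}=e^{|\nu|-|\varphi\nu|}\prod_{\text{points}}\varphi,
\qquad \PP_\nu\le e^{|\xi|}\,\PP_{\nu+\xi}.
\end{equation}
The second holds because an independent added process with intensity $\xi$ is empty with probability $e^{-|\xi|}$.

\section{A Category-Size-Free Converse}

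\begin{proposition}\label{prop:converse}
Let $A$ be an event determined by the process on $[0,t]$, with probability at most $\alpha$ under every null intensity. Then, under every intensity, and for all $H\ge3$ and $1\le\ell\le H$,
\[
\PP(A\cap\{G_t\le\ell\})\le C\bigl(H^{-2}+H^9\alpha e^\ell\bigr).
\]
\end{proposition}

Taking $H=L^2$ shows that, when $L$ exceeds a universal constant, every level-$\eps$ procedure satisfies
\begin{equation}\label{eq:converse}
\PP(\sigma'\le t,\ G_t\le L-22\log L)\le CL^{-4}\qquad\text{for all }t>0.
\end{equation}

\subsection{Auxiliary lemmas}
Rescaling the intensity, we take $t=1$. Write $f_t^a=F_r+F_a$, where $F_r(\lambda)=\sum\log(1+\lambda w)$ runs over the observed weights of the target and $F_a(\lambda)=\sum\log(1-\lambda w)$ over those of $a$. For $q\ge0$ and $a\ne r$ define
\[
K_r(q)=\sup_{\lambda\ge0}\{F_r(\lambda)-\lambda q\},\qquad
K_a(q)=\max_{0\le\lambda\le1}\{F_a(\lambda)+\lambda q\}.
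\]
Both are nonnegative. The function $K_r$ is nonincreasing, and $K_a$ is nondecreasing and $1$-Lipschitz. The first lemma uses these functions to decouple the target from its competitors.

\begin{lemma}[Separating levels]\label{lem:grid}
There are a deterministic set $\cQ\subset(0,\infty)$ with $|\cQ|\le241H^2$ and an event $\Omega$ with $\PP(\Omega^c)\le5H^{-2}$ such that, on $\Omega\cap\{G_t\le\ell\}$, some $a\ne r$ and $q\in\cQ$ satisfy $K_r(q)+K_a(q)\le\ell+1$.
\end{lemma}

\begin{proof}
Let $S$ and $\widehat V$ be the sums of the target's weights and squared weights. Put $V=\EE\widehat V$, $\bar V=\max\{V,H^2\}$ and
\[
\Omega=\{|S-\EE S|\le H\bar V^{1/2},\ |\widehat V-V|\le\bar V/2\}.
\]
Both sums have variance at most $V$, so Chebyshev's inequality gives $\PP(\Omega^c)\le5H^{-2}$. Let $\cQ$ consist of the positive multiples of $\omega=\bar V^{1/2}/(30H)$ within distance $4H\bar V^{1/2}$ of $\EE S$.

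Work on $\Omega\cap\{G_t\le\ell\}$. Let $a$ attain $G_t$, let $\hat\lambda$ maximize $F_r+F_a$ on $[0,1]$, and put $\hat q=F_r'(\hat\lambda)$. By concavity and the first-order conditions, $\hat\lambda$ attains both $K_r(\hat q)$ and $K_a(\hat q)$. Hence $K_r(\hat q)+K_a(\hat q)\le\ell$.

Define $k(\lambda)=K_r(F_r'(\lambda))=F_r(\lambda)-\lambda F_r'(\lambda)$. Then
\[
k'(\lambda)=-\lambda F_r''(\lambda),\qquad \widehat V/(1+\lambda)^2\le-F_r''(\lambda)\le\widehat V.
\]
It follows that $\hat\lambda^2\widehat V/8\le k(\hat\lambda)\le\ell$, and that
\[
0\le S-\hat q\le\hat\lambda\widehat V\le(12\ell\bar V)^{1/2}\le2H\bar V^{1/2}.
\]
Every positive multiple of $\omega$ within $\omega$ of $\hat q$ thus belongs to $\cQ$.

If $V\le H^2$, then $\omega<1$. Take the smallest multiple $q>\hat q$. This does not increase $K_r$, and it increases $K_a$ by at most $1$.

If $V>H^2$, then $\widehat V\ge\bar V/2\ge1$. With $h=\frac14(\ell\widehat V)^{-1/2}\le\frac14$,
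\[
k(\hat\lambda+h)-k(\hat\lambda)\le\widehat V(\hat\lambda h+h^2/2)\le1,\qquad
\hat q-F_r'(\hat\lambda+h)\ge\tfrac{16}{81}h\widehat V\ge\omega.
\]
Take the largest multiple $q\le\hat q$. Then $q\ge F_r'(\hat\lambda+h)>0$, so $K_r(q)\le K_r(\hat q)+1$, while $K_a(q)\le K_a(\hat q)$.
\end{proof}

\begin{lemma}[Mass near the mean]\label{lem:local}
Let $Y=\sum g(w)$ over a Poisson process with finite intensity, where $0\le g\le b$ and $b>0$. If $v$ is the variance of $Y$, then $\PP(|Y-\EE Y|\le2b)\ge\frac14\min\{1,b/\sqrt v\}$.
\end{lemma}

\begin{proof}
Assume $v>0$ and put $x=b/\sqrt v$. For $x\ge0.6$, Chebyshev's inequality suffices. The Berry--Esseen inequality for Poisson sums \cite{ks} states that the distribution function of $(Y-\EE Y)/\sqrt v$ is uniformly within $C_0v^{-3/2}\int|g|^3d\nu$ of the standard normal one, $\Phi$. Here $\nu$ is the intensity and $C_0<1/2$. This error is at most $x/2$, so the probability is at least $2\Phi(2x)-1-x$. The last function is concave for $x\ge0$, vanishes at $0$, and exceeds $0.16$ at $0.6$. It is therefore at least $x/4$ on $[0,0.6]$.
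\end{proof}

The next lemma is the main step. The factor $\PP(B)$ on its right side is what will make the sum over competitors harmless.

\begin{lemma}[Conditioning on a close competitor]\label{lem:competitor}
Fix $a\ne r$, $q>0$ and $u\in[0,2H]$. Let $\Pi$ be the process of label $a$, and let $U$ be an independent uniform variable on $[0,1]$. There are an event $B$, determined by $(\Pi,U)$ and almost surely containing $\{K_a(q)\le u\}$, and a finite measure $\nu_a'$ on $\cW$ with $\int w\,d\nu_a'\ge q$, such that
\[
\EE_{\nu_a}[\phi(\Pi)\ind_B]\le CH^5e^u\,\PP_{\nu_a}(B)\,\EE_{\nu_a'}[\phi(\Pi)]
\qquad\text{for all measurable }\phi\ge0.
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_a$, and let $\mathsf D$ be the unit mass at $w=1$. If $\int w\,d\nu\ge q$, take the sure event and $\nu_a'=\nu$. If $\int w\,d\nu=0$, then $K_a(q)=q$. In this case take $\nu_a'=\nu+q\mathsf D$, let $B$ be sure if $q\le u$ and empty otherwise, and use \eqref{eq:poisson}. Now assume $0<\int w\,d\nu<q$.

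\smallskip\noindent\emph{Step 1: choice of a tilt.}
Let $b=\log H$. For $0\le\lambda\le1-1/H$ and $\theta\ge0$ put
\[
g_\lambda(w)=-\log(1-\lambda w)\in[0,b],\qquad m(\lambda,\theta)=\int we^{(1+\theta)g_\lambda}\,d\nu.
\]
The function $m$ is continuous and strictly increasing in $\lambda$, and $m(0,\theta)<q$. For each $\lambda>0$ it tends to infinity with $\theta$. Hence $\lambda_\theta=\max\{\lambda\le1-1/H:m(\lambda,\theta)\le q\}$ is continuous in $\theta$ and tends to $0$. The function
\[
h(\theta)=\lambda_\theta q-\int g_{\lambda_\theta}e^{\theta g_{\lambda_\theta}}\,d\nu
\]
is then continuous, with $\limsup_{\theta\to\infty}h(\theta)\le0$. Fix the smallest $\theta\ge0$ with $h(\theta)\le u+2b$. Either $\theta=0$ or $h(\theta)=u+2b$. Write $\lambda,g,m,h$ for the resulting objects, and set
\[
\tilde\nu=e^{\theta g}\nu,\qquad \nu_a'=e^g\tilde\nu+(q-m)\mathsf D,\qquad Y=\lambda q-\sum_{w\in\Pi}g(w).
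\]
Then $\int w\,d\nu_a'=q$, $Y\le K_a(q)$, and $\EE_{\tilde\nu}Y=h\le4H$.

\smallskip\noindent\emph{Step 2: estimates under the tilt.}
The identity $e^g-1=\lambda we^g$ gives
\begin{equation}\label{eq:h}
h=\lambda(q-m)+\int(e^g-1-g)\,d\tilde\nu,
\end{equation}
and both terms are nonnegative. The variance of $Y$ under $\tilde\nu$ is therefore $\int g^2d\tilde\nu\le2h\le8H$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:window}
\PP_{\tilde\nu}(|Y-h|\le2b)\ge cH^{-1/2}.
\end{equation}
Either $m=q$ or $\lambda=1-1/H$, so \eqref{eq:h} also gives $(1-\lambda)(q-m)\le h/(H-1)\le6$. Since $|e^g\tilde\nu|-|\tilde\nu|=\lambda m$, the two parts of \eqref{eq:poisson} yield
\begin{equation}\label{eq:dom}
d\PP_{\tilde\nu}\le e^{Y+(1-\lambda)(q-m)}\,d\PP_{\nu_a'}\le e^{Y+6}\,d\PP_{\nu_a'}.
\end{equation}

\smallskip\noindent\emph{Step 3: the event.}
Let $B=\{Y\le u+4b,\ U\le e^{\theta(u-Y)}\}$. It contains $\{Y\le u\}$, and hence $\{K_a(q)\le u\}$. By \eqref{eq:poisson}, $e^{\theta(u-Y)}d\PP_\nu=J\,d\PP_{\tilde\nu}$ for a constant $J>0$. Together with \eqref{eq:dom}, this gives
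\[
\EE_\nu[\phi\ind_B]\le J\,\EE_{\tilde\nu}[\phi\ind\{Y\le u+4b\}]\le JH^4e^{u+6}\,\EE_{\nu_a'}[\phi].
\]
On $\{|Y-h|\le2b\}$ we have $Y\le u+4b$. On that event we also have $e^{\theta(u-Y)}\le1$, because $\theta=0$ or $h=u+2b$. Thus \eqref{eq:window} gives $\PP_\nu(B)\ge cJH^{-1/2}$. Eliminating $J$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}
\begin{proof}
Apply Lemma~\ref{lem:grid} and round $K_r(q)$ up to an integer $j$. This shows
\begin{equation}\label{eq:cover}
\Omega\cap\{G_t\le\ell\}\subseteq\bigcup_{q\in\cQ}\ \bigcup_{0\le j\le\ell+2}
\Bigl(\{K_r(q)\le j\}\cap\bigcup_{a\ne r}\{K_a(q)\le\ell+2-j\}\Bigr).
\end{equation}
There are at most $CH^3$ pairs $(q,j)$. Fix one, and put $A'=A\cap\{K_r(q)\le j\}$.

If $\int w\,d\nu_r\le q$, let $\lambda=0$. Otherwise choose $\lambda>0$ with $\int w(1+\lambda w)^{-1}d\nu_r=q$. In both cases $\nu_r'=(1+\lambda w)^{-1}\nu_r$ satisfies $\int w\,d\nu_r'\le q$, and by \eqref{eq:poisson},
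\[
\frac{d\PP_{\nu_r}}{d\PP_{\nu_r'}}=e^{F_r(\lambda)-\lambda q}\le e^j\qquad\text{on }A'.
\]

For each $a\ne r$, take $B_a$ and $\nu_a'$ from Lemma~\ref{lem:competitor} with $u=\ell+2-j$, using independent uniform variables. The events $B_a$ are independent. Replacing $(\nu_r,\nu_a)$ by $(\nu_r',\nu_a')$ and keeping the other labels gives a null intensity, under which $A$ has probability at most $\alpha$. By Fubini's theorem,
\[
\PP(A'\cap B_a)\le\kappa\,\PP(B_a),\qquad\kappa=CH^5e^\ell\alpha.
\]

If $\sum_a\PP(B_a)\le H$, sum this inequality over all competitors. Otherwise sum it over a finite set of competitors whose probabilities $\PP(B_a)$ total between $H$ and $H+1$. By independence, the probability that none of the selected events occurs is at most $e^{-H}$. In both cases,
\[
\PP\Bigl(A'\cap\bigcup_{a\ne r}B_a\Bigr)\le\kappa(H+1)+e^{-H}.
\]
Summing over $(q,j)$ in \eqref{eq:cover} and adding $\PP(\Omega^c)$ completes the proof.
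\end{proof}

\section{Power Analysis for M-CITE}

\subsection{Auxiliary lemmas}

\begin{lemma}[Thinning]\label{lem:thin}
Let $f(\lambda)=\sum_{i\le n}\log(1+\lambda z_i)$ with $z_i\in[-1,1]$. Suppose that $\sum_iz_i^+\le N$, $N\ge1$, and $\max_{[0,1]}f\le\ell_1$. Let $0<\eta\le1/4$, and form $\tilde f$ by keeping each summand independently with probability $s=(1-\eta)(1-2\eta)$. For $\ell_0\ge1$,
\[
\PP\Bigl(\max_{[0,1]}\tilde f\ge\ell_0\Bigr)\le(2+\ell_0\log N)\exp\Bigl\{\frac{(1-\eta)\ell_1-\ell_0+1}2\Bigr\}.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:twopoint}
1-s+s\sqrt{1+x}\le\bigl(1+(1-2\eta)x\bigr)^{(1-\eta)/2},\qquad|x|\le1.
\end{equation}
The function $\chi(x)=(1+(1-2\eta)x)^{1+\eta}$ is convex, with $\chi(0)=1$ and $\chi(1)\le2(2/e)^\eta\le2$. Hence $\chi(x)\le1+x$ on $[0,1]$ and $\chi(x)\ge1+x$ on $[-1,0]$. The two sides of \eqref{eq:twopoint} agree at $0$, and their derivatives are $\frac s2(1+x)^{-1/2}$ and $\frac s2\chi(x)^{-1/2}$. This proves \eqref{eq:twopoint}.

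Taking the product over $x=\lambda z_i$ gives
\[
\EE e^{\tilde f(\lambda)/2}\le e^{(1-\eta)f((1-2\eta)\lambda)/2}\le e^{(1-\eta)\ell_1/2}.
\]
If $\tilde f(\lambda_0)\ge\ell_0$, then $\lambda_0\ge1/N$. By \eqref{eq:concave}, $\tilde f(e^{-j/\ell_0})\ge\ell_0-1$ for some integer $0\le j\le\lceil\ell_0\log N\rceil$. Apply Markov's inequality at each of these points.
\end{proof}

Under $\nu=P$, let $\psi_a(\theta)=\int(e^{\theta w}-1)\,d\nu_a$ and $I_a(y)=\sup_\theta\{\theta y-\psi_a(\theta)\}$. Chernoff's inequality bounds $\PP(S_t(a)\ge ty)$ for $y\ge\mu_a$, and $\PP(S_t(a)\le ty)$ for $y\le\mu_a$, by $e^{-tI_a(y)}$. Since $\psi_a(\theta)\le\mu_a(e^\theta-1)$,
\begin{equation}\label{eq:I}
I_a(y)\ge d(y,\mu_a)\ge(\sqrt y-\sqrt{\mu_a})^2.
\end{equation}
The first inequality is an equality in the unweighted model.

\begin{lemma}[Upper tails]\label{lem:tail}
Let $y>\mu_a>0$. Then \textup{(a)} $\PP(S_t(a)\ge ty-4\sqrt{ty})\ge\frac34e^{-tI_a(y)}$, and \textup{(b)} $I_a(y)/(y-\mu_a)^2$ is nonincreasing in $y$.
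\end{lemma}

\begin{proof}
(a) Put $\xi=2\sqrt{y/t}$. If $y-\xi\le\mu_a$, apply Chebyshev's inequality, noting that the variance is at most $ty$. Otherwise tilt by the $\theta>0$ with $\psi_a'(\theta)=y-\xi$. The tilted variance is $t\psi_a''(\theta)\le t\psi_a'(\theta)\le ty$, so $S_t(a)\in[t(y-2\xi),ty]$ with tilted probability at least $3/4$. On that event the original law has density at least $e^{-t(\theta y-\psi_a(\theta))}\ge e^{-tI_a(y)}$ with respect to the tilted law.

(b) The function $\psi_a'$ is convex and increasing, so its inverse $I_a'$ is concave. Also $I_a(\mu_a)=I_a'(\mu_a)=0$. Hence $2I_a(y)\ge(y-\mu_a)I_a'(y)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and of \eqref{eq:wmain}}
\begin{proof}
Note that $e^\Gamma=e+L+\log(\mu_r/\Delta)$. In Steps 1--3 we assume $\Gamma\le c_0L$ for a sufficiently small universal $c_0$. This makes $L$, and hence $\Gamma\ge\log L$, as large as needed. Fix a level-$\eps$ procedure $\tau'$ with $T=\EE_P[\tau']<\infty$. We show that $\EE[\sigma]\le(1+C\Gamma/L)T$.

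Put $N=L^6e^L(\mu_r/\Delta)^2$, so that $2+\log N\le2e^\Gamma$. For this $N$ and $1\le\ell\le2L$, the lower bound in Lemma~\ref{lem:mix} is at least $\ell-4\Gamma$.

\smallskip\noindent\emph{Step 1: times up to $L^2T$, when $T\Delta^2/\mu_r\le e^L$.}
Here $\mu_rT\le N/L^6$. For $t\le L^2T$, Markov's inequality gives $\PP(S_t(r)>N)\le L^{-4}$. On $\{\sigma>t,\ S_t(r)\le N\}$, Lemma~\ref{lem:mix} gives $G_t\le\ell_1:=L+4\Gamma$.

Set $\ell_0=L-22\Gamma$, $\eta=40\Gamma/L$ and $s=(1-\eta)(1-2\eta)$. Condition on the unordered collection of label--weight pairs observed by time $t$. It determines $S_t(r)$, $G_t$ and a competitor attaining $G_t$. Given this collection, each pair arrived before time $st$ independently with probability $s$. Apply Lemma~\ref{lem:thin} to that competitor. Since $(1-\eta)\ell_1\le L-36\Gamma$,
\[
\PP(S_t(r)\le N,\ G_t\le\ell_1,\ G_{st}\ge\ell_0)\le2e^{2\Gamma}e^{1/2-7\Gamma}\le L^{-4}.
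\]
Because $\ell_0\le L-22\log L$, the converse \eqref{eq:converse} now yields
\[
\PP(\sigma>t)\le\PP(G_{st}\le\ell_0)+2L^{-4}\le\PP(\sigma'>st)+CL^{-4}.
\]
Therefore
\[
\int_0^{L^2T}\PP(\sigma>t)\,dt\le T/s+CT/L^2\le(1+C\Gamma/L)T.
\]

\smallskip\noindent\emph{Step 2: later times, in the same case.}
Let $k\ge\lfloor L^2/4\rfloor$ be an integer and $t=4kT$. Split $[0,t]$ into $k$ equal blocks and run $\tau'$ afresh in each. Let $A$ be the event that at least half of the runs stop within their block. Under a null intensity, $A$ has probability at most $2^k\eps^{k/2}\le e^{-k}$. Under $P$ each run fails with probability at most $1/4$, so $\PP(A^c)\le e^{-k/8}$ by Hoeffding's inequality.

Proposition~\ref{prop:converse} with $H=k$ and $\ell=k/2$ then gives $\PP(G_t\le k/2)\le Ck^{-2}$. Also $\PP(S_t(r)>k^3N)\le4k^{-2}$. Outside these two events, Lemma~\ref{lem:mix} gives
\[
\log E_t\ge k/2-1-\log k-2\log(2e^\Gamma+3\log k)\ge L.
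\]
Hence $\PP(\sigma>4kT)\le Ck^{-2}$, and $\int_{L^2T}^\infty\PP(\sigma>t)\,dt\le CT/L^2$. Together with Step 1, this settles the first case.

\smallskip\noindent\emph{Step 3: the case $T\Delta^2/\mu_r>e^L$.}
Put $\zeta=\Delta/L$ and $\omega=\zeta^2/(4\mu_r)$, so that $T\omega>e^L/(4L^2)$. Let $t_0=(1+1/L)T$. Sums below run over competitors with $\mu_a>0$; the others have $S_t(a)=0$.

Markov's inequality gives $\PP(\sigma'\le t_0)\ge1/(L+1)$. By \eqref{eq:converse}, $\PP(G_{t_0}>0)\ge1/(L+1)-CL^{-4}$. The event $G_{t_0}>0$ forces $S_{t_0}(a)<S_{t_0}(r)$ for all $a\ne r$, since $\log(1+x)\le x$. Chebyshev's inequality gives $\PP(S_{t_0}(r)>t_0(\mu_r+\zeta))\le L^2e^{-L}$. Consequently,
\[
\PP\bigl(S_{t_0}(a)<t_0(\mu_r+\zeta)\text{ for all }a\ne r\bigr)\ge\frac1{2L}.
\]
By independence, $\sum_a\PP(S_{t_0}(a)\ge t_0(\mu_r+\zeta))\le\log(2L)$. For $y=\mu_r+2\zeta$ we have $4\sqrt{t_0y}\le t_0\zeta$, so Lemma~\ref{lem:tail}(a) gives
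\[
\sum_ae^{-t_0I_a(\mu_r+2\zeta)}\le2\log(2L).
\]

Let $t_1=t_0(L+2)^2/(L-2)^2$. By Lemma~\ref{lem:tail}(b), $t_1I_a(\mu_r-2\zeta)\ge t_0I_a(\mu_r+2\zeta)$. By \eqref{eq:I}, both $I_a(\mu_r-2\zeta)$ and $I_r(\mu_r-\zeta)$ are at least $\omega$. For each $t\ge t_1$, Chernoff's inequality therefore shows that
\[
S_t(r)\ge t(\mu_r-\zeta),\qquad\max_{a\ne r}S_t(a)\le t(\mu_r-2\zeta)
\]
outside an event of probability $3\log(2L)\,e^{-(t-t_1)\omega}$.

Suppose these two inequalities hold, and take $\lambda=\zeta/(4\mu_r)\in[1/N,1/2]$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain for all $a\ne r$
\[
f_t^a(\lambda)\ge(\lambda-\lambda^2)S_t(r)-(\lambda+\lambda^2)S_t(a)\ge t(\lambda\zeta-2\lambda^2\mu_r)=t\omega/2\ge2L.
\]
Lemma~\ref{lem:mix} then gives $\log E_t\ge2L-4\Gamma\ge L$. Integrating the failure probability,
\[
\EE[\sigma]\le t_1+3\log(2L)/\omega\le(1+C/L)T.
\]
Taking the infimum over $\tau'$ proves the result when $\Gamma\le c_0L$.

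\smallskip\noindent\emph{Step 4: the case $\Gamma>c_0L$.}
Running $k$ copies of a procedure one after another shows that
\begin{equation}\label{eq:amplify}
T^\star(P,\eps^k)\le k\,T^\star(P,\eps).
\end{equation}
Let $k=\lceil C_1\Gamma/L\rceil$ and $L'=kL\ge C_1$. The value of $\Gamma$ at level $\eps^k$ is at most $\Gamma+\log(1+L')$. For a large universal $C_1$, this is at most $c_0L'$. Steps 1--3 therefore apply at level $\eps^k$. Since $k\le C\Gamma/L$,
\[
\EE_P[\tau_\eps]\le\EE_P[\tau_{\eps^k}]\le C\,T^\star(P,\eps^k)\le C\,\frac\Gamma L\,T^\star(P,\eps).\qedhere
\]
\end{proof}

\section{The Oracle and Minimax Times}

\subsection{Auxiliary results}
For $x>y\ge0$ and $\lambda=(x-y)/(x+y)$,
\begin{equation}\label{eq:rho}
\frac{\rho(x,y)}{x+y}=\sum_{k\ge1}\frac{\lambda^{2k}}{2k(2k-1)}\in[\lambda^2/2,\lambda^2].
\end{equation}
For $0<x\le y\le y'$,
\begin{equation}\label{eq:three}
d(y',x)-d(y',y)-d(y,x)=(y'-y)\log(y/x)\ge0.
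\end{equation}

\begin{lemma}[A feasible pair gives a fast rule]\label{lem:fixed}
Let $\eps\le1/2$, and let $(t_0,y)$ be feasible in \eqref{eq:feasible} with $(\mu_a)$ in place of $(p_a)$. The fixed-bet rule with $\lambda=(\mu_r-y)/(\mu_r+y)$ has mean stopping time at most $(1+C/\sqrt L)\,t_0$.
\end{lemma}

\begin{proof}
Put $b_+=\log(1+\lambda)$, $b_-=-\log(1-\lambda)$ and $\rho_0=\rho(\mu_r,y)=b_+\mu_r-b_-y$. With $R_t=\max_{a\ne r}S_t(a)$, concavity of the logarithm gives $\min_af_t^a(\lambda)\ge b_+S_t(r)-b_-R_t$.

For $t\ge t_0$ and $y'\ge y$, a union bound with \eqref{eq:I}, \eqref{eq:three} and feasibility gives $\PP(R_t\ge ty')\le e^{-td(y',y)}$. Thus $R_t$ obeys the upper Chernoff bounds of a Poisson variable with mean $ty$. For $\theta\in[0,1]$ and $\bar y=(\mu_r+y)/2$,
\[
y(e^{\theta b_-}-1-\theta b_-)\le\theta^2d(y,\bar y)\le\theta^2\rho_0,\qquad
\mu_r(e^{-\theta b_+}-1+\theta b_+)\le\theta^2\mu_r\lambda^2/2\le\theta^2\rho_0.
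\]
Here we used $\rho_0=d(\mu_r,\bar y)+d(y,\bar y)$ and \eqref{eq:rho}. Each of $b_-(R_t-ty)$ and $b_+(t\mu_r-S_t(r))$ therefore exceeds $x\ge0$ with probability at most $e^{-\theta x+\theta^2t\rho_0}$.

Choose $x=(t\rho_0-L)/2$ and $\theta=x/(2t\rho_0)$. The embedded time of the rule then exceeds $t$ with probability at most $2\exp\{-(t\rho_0-L)^2/(16t\rho_0)\}$. The integral of this bound over $t\ge t_0$ is at most $C\sqrt L/\rho_0\le Ct_0/\sqrt L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}
\begin{proof}
Lemma~\ref{lem:fixed} gives the upper bounds. For the lower bounds, first let $L$ be large, and put $z=\sqrt{\log L}\ge4$ and $\eta=20z/\sqrt L\le1/2$. Take $0<t_1<t^\star$ and $t=(1-\eta)t_1$.

If $t_1\rho(p_r,p_{(2)})\le L$, put $y=p_{(2)}$. Otherwise choose $y\in(p_{(2)},p_r)$ with $t_1\rho(p_r,y)=L$. In the second case $(t_1,y)$ is not feasible, so $\sum_{a\ne r}e^{-td(y,p_a)}>1$. In both cases $t\rho(p_r,y)\le(1-\eta)L$.

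\smallskip\noindent\emph{Step 1: the counts.}
We claim that
\begin{equation}\label{eq:counts}
\PP\bigl(\sqrt{N_t(r)}>\sqrt{tp_r}+z\bigr)\le1/L,\qquad
\PP\bigl(\sqrt{R_t}<\sqrt{ty}-2z\bigr)\le1/L.
\end{equation}
The first bound follows from \eqref{eq:I}. If $\sqrt{ty}-z\le\sqrt{tp_{(2)}}$, the second follows from \eqref{eq:I} applied to the true runner-up. Otherwise define $y'\in(p_{(2)},y)$ by $\sqrt{ty'}=\sqrt{ty}-z$. Since $td(y,y')\ge z^2$, \eqref{eq:three} gives $\sum_{a\ne r}e^{-td(y',p_a)}\ge L$. By Lemma~\ref{lem:tail}(a) and independence, $R_t\ge ty'-4\sqrt{ty'}$ except with probability $e^{-3L/4}\le1/L$. This inequality implies $\sqrt{R_t}\ge\sqrt{ty'}-4$, which proves the claim.

\smallskip\noindent\emph{Step 2: the evidence.}
In the unweighted model $G_t=\rho(N_t(r),R_t)$. For $u>v>0$ and $\lambda=(u^2-v^2)/(u^2+v^2)$, the partial derivatives of $\rho(u^2,v^2)$ are $2u\log(1+\lambda)$ and $2v\log(1-\lambda)$. Both have absolute value at most $2\lambda\sqrt{u^2+v^2}$; for the second, use $-\log(1-\lambda)\le\lambda/\sqrt{1-\lambda}$. By \eqref{eq:rho}, $\sqrt{\rho(u^2,v^2)}$ is therefore $\sqrt2$-Lipschitz in each variable on $[0,\infty)^2$. It is nondecreasing in $u$ and nonincreasing in $v$. Outside the events in \eqref{eq:counts},
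\[
\sqrt{G_t}\le\sqrt{(1-\eta)L}+3\sqrt2\,z\le\sqrt L-z,
\]
and so $G_t\le L-22\log L$. By \eqref{eq:converse}, every level-$\eps$ procedure has $\PP(\sigma'\le t)\le C/L$. Letting $t_1\uparrow t^\star$ gives $T^\star\ge(1-C/L)(1-\eta)t^\star$.

\smallskip\noindent\emph{Step 3: bounded $L$.}
Choose a universal integer $k$ such that Step 2 gives $T^\star\ge t^\star/2$ at all levels up to $2^{-k}$. By \eqref{eq:amplify}, $T^\star(P,\eps)\ge t^\star(P,\eps^k)/(2k)\ge t^\star(P,\eps)/(2k)$. For bounded $L$, the relative error bound follows by enlarging $C$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:rate} and Theorem~\ref{thm:minimax}}
For $0<\delta<p\le1$, $q=p-\delta$ and $B\ge0$, define
\[
\Psi(B)=\inf_{q<y<p}\max\Bigl\{\frac L{\rho(p,y)},\frac B{d(y,q)}\Bigr\}.
\]
Since $d(y,q)=\int_q^y\log(x/q)\,dx$, it lies between $\frac12(y-q)\log(y/q)$ and $(y-q)\log(y/q)$. Combine this with \eqref{eq:rho}, using $y=p-\delta/2$ for the upper bound and $y<p$ for the lower bound. We get
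\begin{equation}\label{eq:Psi}
\Psi(B)\asymp\frac{pL}{\delta^2}+\frac B{\delta\log(p/q)}.
\end{equation}
Because $\log(p/q)\ge\delta/p$, changing $B$ by at most $\log4+\log(p/q)$ changes the right side by at most $Cp/\delta^2$. For $\eps\le1/2$, this does not affect its order.

Suppose that $\mu_r=p$ and $\mu_\star\le q$. Fix $y\in(q,p)$, and let $t$ be the maximum in the definition of $\Psi(\log(1/q))$. The upper bound on $d(y,q)$ gives $t(y-q)\ge1$. Hence $x\mapsto e^{-td(y,x)}/x$ is nondecreasing on $(0,q]$, as its logarithmic derivative is $(t(y-x)-1)/x$. Since $\sum_a\mu_a\le1$,
\[
\sum_{a\ne r}e^{-td(y,\mu_a)}\le q^{-1}e^{-td(y,q)}\le1.
\]
So $(t,y)$ is feasible for all such laws at once. The rule in Lemma~\ref{lem:fixed} depends only on $(p,y,\eps)$, and therefore
\begin{equation}\label{eq:upper}
\inf_{\tau'}\ \sup_{P:\,\mu_r=p,\ \mu_\star\le q}\EE_P[\tau']\le(1+C/\sqrt L)\,\Psi(\log(1/q)).
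\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:rate} and of its weighted version]
Let $L'=L+\log\log(e^e\mu_r/\Delta)$ and $\eps'=e^{-L'}$. The value of $\Gamma$ at level $\eps'$ is at most $2L'$. Thus $\EE_P[\tau_\eps]\le\EE_P[\tau_{\eps'}]\le CT^\star(P,\eps')$. If $\mu_\star>0$, apply \eqref{eq:upper} and \eqref{eq:Psi} at level $\eps'$ with $q=\mu_\star$. If $\mu_\star=0$, apply Lemma~\ref{lem:fixed} with $y=\mu_r/2$ and $t_0=L'/\rho(\mu_r,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $m=\lfloor(1-p)/q\rfloor$, so that $m\ge1$ and $1/(4q)\le m\le1/q$. Give mass $p$ to $r$, mass $q$ to each of $m$ competitors, and the remainder to one more label. This law belongs to $\cP(p,\delta)$ and has $t^\star\ge\Psi(\log m)$. Theorem~\ref{thm:formula} thus bounds $T_{\rm mm}$ from below, and \eqref{eq:upper} bounds it from above. Both $\log m$ and $\log(1/q)$ are within $\log4+\log(p/q)$ of $\log(1/p)$, so \eqref{eq:Psi} gives the stated order.

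Now let $\delta/p\to0$, and write $y=q+v\delta$. Uniformly in $v\in(0,1)$,
\[
\rho(p,y)\sim\frac{(1-v)^2\delta^2}{4p},\qquad d(y,q)\sim\frac{v^2\delta^2}{2p}.
\]
Minimizing over $v$ gives $\Psi(B)\sim p\delta^{-2}(2\sqrt L+\sqrt{2B})^2$, uniformly in $B$ and $L$. Both relevant values of $B$ are $\log(1/p)+O(1)$, and $L\to\infty$. The sharp constant follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
Let $P_\lambda$ give mass $(1+\lambda)/2$ to $r$ and the rest to one label $a$. Then $P_0$ is null, and $\rho_\lambda=\mathrm{KL}(P_\lambda\|P_0)$ lies in $[\lambda^2/2,\lambda^2]$. Wald's identity for the fixed-bet rule gives $T^\star(P_\lambda,\eps)\le(L+1)/\rho_\lambda$. The relative gap of $P_\lambda$ is at least $\lambda$. It therefore suffices to find $\lambda\in[\gamma,1/2]$ with
\begin{equation}\label{eq:goal}
\rho_\lambda\EE_\lambda[\tau']\ge L+\Gamma_\gamma/5.
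\end{equation}
Suppose there is none. In particular, all these means are finite.

For an event $A$ determined at time $\tau'$, Wald's identity and data processing give the standard bound (cf.\ \cite{kcg})
\[
\rho_\lambda\EE_\lambda[\tau']\ge\PP_\lambda(A)\log\frac1{\PP_0(A)}-\log2.
\]
Suppose $A_1,\dots,A_M\subseteq\{\tau'<\infty\}$ are disjoint events of this kind with $\PP_{\lambda_j}(A_j)\ge1-\eta$. Some $j$ has $\PP_0(A_j)\le\eps/M$, and for this $j$,
\begin{equation}\label{eq:packing}
\rho_{\lambda_j}\EE_{\lambda_j}[\tau']\ge(1-\eta)(L+\log M)-\log2.
\end{equation}
Put $D=\log(1/\gamma)$, so that $\Gamma_\gamma=\log(e+L+D)$.

\smallskip\noindent\emph{Case 1: $D\le L$, so $L$ is large.}
Take $M\ge L^{1/4}/4$ points $\lambda_j\in[1/4,1/2]$ with spacing $L^{-1/4}$. With $\bar Z_n=(N_n(r)-N_n(a))/n$, let
\[
A_j=\{L/2\le\tau'<\infty,\ |\bar Z_{\tau'}-\lambda_j|<L^{-1/4}/2\}.
\]
The one-step likelihood ratio to $P_0$ is at most $3/2$. Together with Hoeffding's inequality, this gives
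\[
\PP_{\lambda_j}(A_j^c)\le(3/2)^{L/2}\eps+\sum_{n\ge L/2}2e^{-n/(8\sqrt L)}\le1/L.
\]
The right side of \eqref{eq:packing} is then at least $L+\frac14\log L-C$.

\smallskip\noindent\emph{Case 2: $D>L$, so $D$ is large.}
For $1\le j\le M=\lfloor D/(2\log D)\rfloor$, take $\lambda_j=D^{-2j}\ge\gamma$ and $A_j=\{D^{4j-2}<\tau'\le D^{4j+2}\}$. Pinsker's inequality gives $\PP_{\lambda_j}(\tau'\le D^{4j-2})\le\eps+1/D$. The failure of \eqref{eq:goal} gives $\EE_{\lambda_j}[\tau']\le4D^{4j+1}$, so $\PP_{\lambda_j}(\tau'>D^{4j+2})\le4/D$. We may thus take $\eta=\eps+5/D$, which satisfies $\eta\le3/4$ and $\eta L\le6$. The right side of \eqref{eq:packing} is at least $L+\frac14\log M-7$.

\smallskip
In both cases \eqref{eq:packing} implies \eqref{eq:goal} once $\Gamma_\gamma$ is large enough, a contradiction.
\end{proof}

\end{document}
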